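# The law of forecast error growth for the optimal forecast–assimilation process with chaotic dynamics and small observational noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error growth curves in weather prediction are fitted by empirical laws of logistic type. We derive the curve from the dynamics, for the optimal filter of a perfect model, as the observational noise $\varepsilon$ tends to zero. The model is any $C^2$ diffeomorphism with a Sinai–Ruelle–Bowen measure that has the Kolmogorov property. The observations may be partial, provided they locate the present state to order $\varepsilon$. On the time scale $\log(1/\varepsilon)$, the mean-square error converges to a staircase that can rise only at the reciprocals of the positive Lyapunov exponents. We identify the step heights and the forecast distribution between steps. If these exponents are simple and obey nondegenerate central limit theorems, each step has a Gaussian profile. With a single such exponent, none of the four classical growth laws can reproduce the limiting curve.

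> Data assimilation keeps the error of a chaotic model small until the last observation has been used. The error then grows until the forecast is no better than climatology. Crisan and Ghil [1] studied the first stage for the optimal filter, and described the second by the fitted laws in current use. This paper treats the second stage for the same filter. It shows when forecast skill is lost, how much is lost at each time, and what the forecast still knows afterwards.

## I. Introduction and motivation

### A. Forecast error growth in meteorology

Appendix I of Ref. [1] reviews four equations for the mean-square forecast error $V$ as a function of lead time. They are due to Leith [2], Lorenz [3], Dalcher and Kalnay [4], and Stroe and Royer [5]. Each has the form $\dot V=R(V)$, with a few parameters fitted to archived forecasts.

The same appendix records that the curve depends on the size of the initial error [6], that smaller errors grow faster [7], and that the error distribution can be transiently bimodal; see also Ref. [8]. Bach, Crisan and Ghil [9] have since proposed a stochastic growth model.

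These models are postulated. Yet the dynamics and the observations determine the optimal forecast–assimilation (FA) process, and hence one error curve that no forecasting method can beat. Our aim is to compute that curve.

### B. A rough sketch of the mathematical formulation

Let the state be known to accuracy $\varepsilon$ at time $0$, and put $L=\log(1/\varepsilon)$. The uncertainty in a direction with Lyapunov exponent $\lambda_i>0$ reaches order one near time $L/\lambda_i$.

After the first $i$ of these times, the forecast has spread along the leaves $\mathcal W^i$ tangent to the directions with the $i$ largest exponents. We prove that it then approaches the climatology *conditioned on all quantities that are constant along those leaves*. Those quantities are still predicted with vanishing error, and everything else is lost. Table I relates the notation to numerical weather prediction (NWP).

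| Symbol | NWP language | Mathematical language |
|---|---|---|
| $m$ | Climatology | Invariant measure |
| $\pi_0$ | Analysis | Optimal filter |
| $\pi_n$ | Ideal ensemble forecast | Optimal $n$-step predictor |
| $\mathcal H_i$ | What is predictable after the $i$-th horizon | Sets that are unions of leaves $\mathcal W^i$ |

*Table I. Correspondence of terms.*

Section II gives the setting and Sec. III the results, which are discussed in Sec. IV. Appendix I compares them with the empirical laws, and Appendix II contains the proofs.

## II. Mathematical framework

### A. Prior results

Three lines of work are close to ours.

- **Filtering.** Crisan and Ghil [1] bound the Wasserstein distance between differently initialized filters. Sanz-Alonso and Stuart [10] prove small-noise accuracy for partially observed chaotic models, and Paulin et al. [11] study how far the filter can concentrate. Oljača, Kuna and Bröcker [12] prove filter stability for uniformly hyperbolic maps.
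- **Long lead times.** Wormell [13] studies the eventual return to climatology of forecasts based on exact partial observations.
- **Finite-time exponents.** Kennel, Abarbanel and Sidorowich [14] model the error by a fluctuating stretching factor, truncated at the size of the attractor. Lognormal stretching, generalized Lyapunov exponents and the longer predictability of slow variables are reviewed by Boffetta et al. [15].

The truncated-stretching picture is thus a known heuristic, and abrupt transitions with Gaussian profiles are familiar from the cutoff phenomenon for Markov chains [16]. To our knowledge, the error curve of the optimal forecast has not been derived before, nor have its intermediate plateaus been identified. Our proofs use the fast foliations of Ledrappier and Young [17]. They also use a finite-time adaptation of the Hopf argument and of Pesin's proof of absolute continuity [18].

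### B. The present setting

Let $f$ be a $C^2$ diffeomorphism of a compact manifold $M\subset\mathbb R^D$, with Riemannian distance $d$, and let $m$ be an ergodic invariant probability measure. The signal and observations are

$$X_k=f^k(X_0),\quad X_0\sim m,\qquad Y_k=h(X_k)+\varepsilon\zeta_k,\quad -N\le k\le0. \tag{1}$$

Here $h$ is Lipschitz, the $\zeta_k$ are independent standard Gaussian vectors independent of $X_0$, and $N\le\infty$ may depend on $\varepsilon$. Let $\mathcal Y$ be the $\sigma$-algebra of the observations. The optimal forecast and its error for a continuous variable $g$ are

$$\pi_n=\mathrm{Law}(X_n\mid\mathcal Y),\qquad V(n)=\mathbb E\,|g(X_n)-\pi_n(g)|^2 .$$

If $N<\infty$, we write $\pi_n^\mu$ for the forecast obtained by starting the filter at time $-N$ from a wrong prior $\mu=\rho m$. The density $\rho$ is fixed, continuous and positive.

Let $\lambda_1>\dots>\lambda_u>0$ be the distinct positive Lyapunov exponents, with $u\ge1$. Let $E_i$ be their Oseledets spaces and $F_i=E_1\oplus\dots\oplus E_i$. For almost every $x$, the leaf

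$$\mathcal W^i(x)=\Big\{y:\ \limsup_{n\to\infty}\tfrac1n\log d(f^{-n}x,f^{-n}y)\le-\lambda_i\Big\}$$

is an immersed manifold tangent to $F_i(x)$. Let $\mathcal H_i$ consist of the measurable sets that agree, up to a null set, with a union of such leaves. Let $\mathcal H_0$ consist of all measurable sets. Then $\mathcal H_0\supset\dots\supset\mathcal H_u$.

We make two assumptions.

**(D)** The measure $m$ is a Sinai–Ruelle–Bowen (SRB) measure, meaning that its conditional measures on the leaves $\mathcal W^u$ are absolutely continuous. Moreover, $\mathcal H_u$ is trivial.

Triviality of $\mathcal H_u$ is equivalent to the Kolmogorov property [17, Part I, Theorem B]. For an SRB measure without zero exponents, it follows from mixing [19]. Assumption (D) allows nonuniform hyperbolicity, multiple exponents and zero exponents.

**(O)** There are $\mathcal Y$-measurable estimates $\hat X$ such that $d(\hat X,X_0)/\varepsilon$ is bounded in probability as $\varepsilon\to0$.

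The following delay-embedding condition is sufficient.

**(O′)** For some fixed $r\le N$, the map $\Gamma=(h,h\circ f^{-1},\dots,h\circ f^{-r})$ satisfies $d(x,y)\le C|\Gamma(x)-\Gamma(y)|$ on the support of $m$.

Indeed, under (O′) a least-squares fit of $\Gamma$ to the data over this support gives

$$d(\hat X,X_0)\le 2C\varepsilon\,|(\zeta_0,\dots,\zeta_{-r})|. \tag{2}$$

By Takens's theorem [20], $\Gamma$ is an embedding for generic pairs $(f,h)$ with scalar $h$ and $r=2\dim M$.

Let $m^i_x$ be the conditional distribution of $m$ given $\mathcal H_i$, so that $m^0_x=\delta_x$ and $m^u_x=m$. Put

$$g_i(x)=m^i_x(g),\qquad V_i=\|g_{i-1}-g_i\|^2_{L^2(m)} .$$

By orthogonality, $V_1+\dots+V_u$ equals the climatological variance $V_\infty$ of $g$.

Finally, define the stretching factors

$$a_i^-(n,x)=\min_{v\in F_i(x),\,|v|=1}|Df^n v|,\qquad a_i^+(n,x)=\max_{v\in E_i(x),\,|v|=1}|Df^n v|.$$

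When the arguments are omitted, they are $(n,X_0)$. We have $a_i^-\le a_i^+$ and $a_{i+1}^-\le a_i^-$. The number of exponents that have saturated is

$$I=\#\{i\le u:\ \varepsilon a_i^-\ge1\}.$$

We call lead times $n=n_\varepsilon$ **noncritical** if, for every $i\le u$ and $K>1$,

$$\mathbb P\big(\varepsilon a_i^-\le K,\ \varepsilon a_i^+\ge1/K\big)\to0\quad\text{as }\varepsilon\to0. \tag{3}$$

## III. Main results

Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 1.** *Assume (D) and (O). Along noncritical lead times, as $\varepsilon\to0$,*

$$\mathbb E\,W_2\big(\pi_n,\ m^I_{X_n}\big)\to0, \tag{4}$$

*and, for every continuous $g$,*

$$V(n)-\sum_{i=1}^u V_i\,\mathbb P(\varepsilon a_i^-\ge1)\to0. \tag{5}$$

*If $N<\infty$, both statements also hold with $\pi_n^\mu$ in place of $\pi_n$.*

The proof is in Appendix II, Secs. A–D, and has two parts. If $I\ge i$, a large piece of the leaf through $X_n$ comes from a piece much smaller than $\varepsilon$ at time $0$. That piece is smaller still in the past, so the data cannot resolve it.

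If $I\le i$, take two states compatible with the data. Their orbits may be far apart at time $n$, but their leaves $\mathcal W^i$ contain many pairs of points that are still close. A volume count produces such a pair in a set where $g_i$ is continuous. The two states therefore predict nearly the same value of $g_i$.

Let $\Phi$ be the standard Gaussian distribution function. We say that **(C)** holds if, for every $i\le u$, we have $\dim E_i=1$ and

$$n^{-1/2}\big(\log a_i^+-\lambda_in\big)\Rightarrow\mathcal N(0,\sigma_i^2),\qquad\sigma_i>0 .$$

**Theorem 2.** *Assume (D) and (O), and let $g$ be continuous.*

*(a) If $n/L\to\tau\in[0,\infty]$ and $\tau\ne1/\lambda_i$ for all $i$, the lead times are noncritical and*

$$V(n)\to\sum_{i:\ \lambda_i\tau>1}V_i .$$

*(b) If (C) also holds, all lead times are noncritical and*

$$\sup_{n\ge1}\Big|V(n)-\sum_{i=1}^uV_i\,\Phi\Big(\frac{\lambda_in-L}{\sigma_i\sqrt n}\Big)\Big|\to0. \tag{6}$$

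In case (b), the $i$-th step is centered at $L/\lambda_i$ and has width $\sigma_i\lambda_i^{-3/2}\sqrt L$. The next theorem verifies the hypotheses for a standard class of attractors. It also resolves the early stage, in which $V$ is still small.

**Theorem 3.** *Let $m$ be the SRB measure of a topologically mixing, uniformly hyperbolic attractor with one-dimensional unstable bundle. Suppose that two of its periodic orbits have different unstable exponents and that (O′) holds.*

*(a) Assumptions (D), (O) and (C) hold. Thus (6) holds with $u=1$ and $V_1=V_\infty$.*

*(b) For the full state $g(x)=x\in\mathbb R^D$, there is a constant $C$ such that, for all $n\ge0$ and $\varepsilon\le1$,*

$$C^{-1}\,\mathbb E\min(1,\varepsilon a_1^+)^2\le V(n)\le C\,\mathbb E\min(1,\varepsilon a_1^+)^2. \tag{7}$$

*(c) For the same $g$, if $n/L\to\tau\in(0,\infty)$, then*

$$\frac{\log V(n)}{L}\to\min_{0\le q\le2}\big(\tau\Lambda(q)-q\big),\qquad \Lambda(q)=\lim_{n\to\infty}\frac1n\log\mathbb E\,(a_1^+)^q. \tag{8}$$

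**Remark 1.** By Theorem 2(a), every variable loses all its skill at the first horizon $L/\lambda_1$ if and only if $\mathcal H_1$ is trivial. Both alternatives occur when $u\ge2$; see Appendix II.F.

**Remark 2.** The limits do not involve $h$ or $N$. Under (O), one sensor with a finite record gives the same limiting curve as observing the full state over the infinite past.

**Remark 3.** If $u=1$ and (C) holds, the forecast is, with probability tending to one, close either to the true state or to climatology. The smooth curve (6) records the probability of the second event. This is a rigorous form of transient bimodality.

**Remark 4.** In (8), the error first grows at the rate $\Lambda(2)>2\lambda_1$. This stage ends at $\tau=1/\Lambda'(2)$, while $V$ is still a positive power of $\varepsilon$. The rate then decreases continuously and reaches zero at $\tau=1/\lambda_1$. Smaller errors thus grow faster even with a single unstable direction.

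## IV. Conclusions and further work

### A. Summary

For a perfect model satisfying (D) and (O), and in the small-noise limit:

1. At noncritical lead times, the optimal forecast is the climatology conditioned on the invariants of a fast foliation.
2. The error curve is a staircase. The Lyapunov exponents locate its steps, and the fast foliations determine their heights.
3. Under (C), the steps are Gaussian.

### B. Discussion

*Scope.* The dynamics is fixed while $\varepsilon\to0$, and Theorems 1 and 2 give no rate of convergence. The results therefore do not contradict good empirical fits at operational error levels. Assumption (D) is not known for operational models. Without (C), we do not determine the shape of the steps.

*Extended-range prediction.* The variance $V_\infty-V_1$ measures the skill that survives the first horizon for a time proportional to $L$. Deciding when it is positive for a coupled fast–slow model amounts to deciding whether the fastest foliation is ergodic.

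*Model error.* The laws of Refs. [2, 4] include a source term for model error, and the signal in Ref. [1] is stochastic. Extending Theorem 1 to small model noise is a natural next problem.

## Appendix I. Comparison with the empirical laws

The equations of Refs. [2–5] are all special cases of

$$\dot v=\alpha_0+\alpha_1v+\alpha_2v^{3/2}+\alpha_3v^2+\alpha_4\,v\log v. \tag{9}$$

If $u=1$ and (C) holds, set $s=(n-L/\lambda_1)\lambda_1^{3/2}/(\sigma_1\sqrt L)$. By (6), $V/V_\infty$ tends to $\Phi(s)$, which solves

$$\frac{dv}{ds}=\Phi'\big(\Phi^{-1}(v)\big). \tag{10}$$

**Corollary.** *Assume (D), (O), (C), $u=1$ and $V_\infty>0$. There is $c>0$ such that, for all small $\varepsilon$, every positive solution of (9) on $[0,\infty)$ satisfies $\sup_n|v(n)-V(n)|\ge c$, whatever its coefficients.*

*Proof.* The family (9) is invariant under rescaling of $v$ and of time, so take $V_\infty=1$. If the claim fails, a sequence of solutions converges to $\Phi$ in the variable $s$. The convergence is locally uniform, because the solutions are monotone.

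Let $R_\varepsilon$ be the corresponding right-hand sides in the time $s$. They belong to a fixed five-dimensional space. If they were unbounded, dividing the integrated equation by $\|R_\varepsilon\|$ would give a nonzero limit $R$ in this space with $R\circ\Phi=0$, which is impossible.

Hence a subsequence converges to some $R$ with $R\circ\Phi=\Phi'$. This forces $R(v)\sim v\sqrt{2\log(1/v)}$ as $v\to0$. No right-hand side of (9) behaves in this way. ∎

## Appendix II. Rigorous definitions and proofs

### A. Tools from smooth ergodic theory

Fix $\eta>0$ smaller than one hundredth of each of the following: $1$, $\lambda_u$, and the gaps between distinct Lyapunov exponents. We use four standard facts.

**(T1) Lyapunov charts** [17, 18]. Write $\mathbb R^{\dim M}$ as a product of Euclidean blocks, one for each exponent, with the maximum of the block norms. There are a constant $\kappa\ge1$ and a measurable function $\ell\ge1$ with $\ell(f^{\pm1}x)\le e^\eta\ell(x)$ such that the following holds.

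Almost every $x$ has a chart $\chi_x$ on $\{|q|\le1/\ell(x)\}$, centered at $x$, whose derivative at $0$ maps the blocks to the Oseledets spaces, and

$$\kappa^{-1}d(\chi_xq,\chi_xq')\le|q-q'|\le\ell(x)\,d(\chi_xq,\chi_xq').$$

In these charts $f$ reads $A_x+R_x$. The matrix $A_x$ is block diagonal, and the block with exponent $\lambda$ has singular values in $[e^{\lambda-\eta},e^{\lambda+\eta}]$. The remainder satisfies

$$R_x(0)=0,\qquad\|DR_x(q)\|\le\min(\eta,\ell(x)|q|).$$

The remainder for $f^{-1}$ satisfies the same bounds.

For fixed $i$, we write $q=(v,w)$ and $A=(A',A'')$, where $v$ comprises the first $i$ blocks.

**(T2) Local leaves** [17, 18]. In the chart at $x$, the local leaf of $\mathcal W^i$ is a $C^1$ graph over $\{|v|\le1/\ell(x)\}$, through the origin and of slope at most $1/3$. If $y\in\mathcal W^i(x)$, then $f^{-n}y$ lies in the local leaf of $f^{-n}x$ for all large $n$.

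**(T3) Partitions** [17, 21]. For $1\le i\le u$ there is a measurable partition $\xi$ such that, almost everywhere, $\xi(x)$ is a neighborhood of $x$ in $\mathcal W^i(x)$. The $\sigma$-algebras of $f^l\xi$ decrease to $\mathcal H_i$ as $l\to\infty$, modulo null sets.

**(T4) Densities.** If $m$ is SRB, its conditional measures on the atoms of $\xi$ have positive densities with respect to leaf volume, continuous along the leaf.

For $i=u$, see Ref. [17, Part I]. For $i<u$, Pesin's formula and Ref. [17, Part II] show that the entropy along $\mathcal W^i$ is $\sum_{j\le i}\lambda_j\dim E_j$. Ledrappier's criterion then applies to this foliation and gives the density as the usual product of backward Jacobian ratios [19, 22].

Chart estimates ordinarily lose a factor $e^{\eta n}$, which would hide a window of width $\sqrt n$. The next lemma avoids that loss.

**Lemma 1.** *Let $B_j$ be block-diagonal matrices. Suppose that one fixed block has singular values in $[e^{\lambda-\eta},e^{\lambda+\eta}]$ and that the others have norm at most $e^{\lambda-\eta}$. Put $\beta_j=\|B_{j-1}\cdots B_0\|$, with $\beta_0=1$. If $l\le n$ and $|q_{j+1}-B_jq_j|\le\delta_j|q_j|$ for $j<l$, then*

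$$|q_l|\le\beta_l|q_0|\exp\Big(e^{\eta-\lambda}\sum_{j<l}e^{2\eta\min(j,n-j)}\delta_j\Big).$$

*Proof.* The norm of any product is attained on the distinguished block. For $j<l$, therefore,

$$\beta_l\ge e^{(\lambda-\eta)(l-j)}\beta_j,\qquad\beta_l\ge e^{(\lambda-\eta)(j+1)}\|B_{l-1}\cdots B_{j+1}\|.$$

Together with $\|B_j\|\le e^{\lambda+\eta}$, these give

$$\|B_{l-1}\cdots B_{j+1}\|\,\beta_j\le e^{\eta-\lambda}e^{2\eta\min(j,n-j)}\beta_l .$$

Insert this in Duhamel's formula for $q_l$ and apply the discrete Grönwall inequality to $|q_l|/\beta_l$. ∎

Fix $1\le i\le u$, and let $b_n(x)=\|(A'_{f^{-1}x}\cdots A'_{f^{-n}x})^{-1}\|$. By (T1),

$$b_{n+j}(x)\le e^{-(\lambda_i-\eta)j}b_n(x),\qquad b_n(X_n)\le\kappa\,\ell(X_0)/a_i^-. \tag{11}$$

**Lemma 2.** *For almost every $x$ and every $y\in\mathcal W^i(x)$,*

$$C(x,y):=\sup_{n\ge0}\frac{d(f^{-n}x,f^{-n}y)+\|Df^{-n}|_{T_y\mathcal W^i}\|}{b_n(x)}<\infty .$$

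*Proof.* For $n\ge n_0$, the point $f^{-n}y$ lies in the local leaf of $f^{-n}x$. Its first coordinate $v_n$ satisfies $|v_n|\le Ce^{-(\lambda_i-2\eta)n}$. On a local leaf, the norm of a point or of a tangent vector equals that of its first component.

Both $v_n$ and the first component of a backward-propagated tangent vector thus satisfy the hypothesis of Lemma 1 from time $n_0$ on, with

$$B_n=(A'_{f^{-n-1}x})^{-1},\qquad\lambda=-\lambda_i,\qquad\delta_n=\ell(f^{-n}x)|v_n|\le C'e^{-(\lambda_i-3\eta)n}.$$

The sum $\sum e^{2\eta n}\delta_n$ is finite, and the first $n_0$ steps change only the constant. ∎

### B. Loss of information along the fast leaves

In Secs. B and C we assume (D), (O) and (3), and limits are taken as $\varepsilon\to0$. Let $\varrho$ denote either $1$ or, when $N<\infty$, $\rho(X_{-N})$.

**Proposition 1.** *Let $1\le i\le u$, and let $\varphi$ be bounded with $m(\varphi\mid\mathcal H_i)=0$. Then*

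$$\mathbb E\big[\varrho\,1_{\{I\ge i\}}\varphi(X_n)\mid\mathcal Y\big]\to0\quad\text{in }L^1 .$$

*Proof.* Fix $l$. Draw $\tilde X_n$ from the conditional measure on the atom $(f^l\xi)(X_n)$, independently of $X_n$ given that atom. Put $\tilde X_k=f^{k-n}\tilde X_n$.

The pair $(X_n,\tilde X_n)$ is exchangeable, and its law depends on neither $n$ nor $\varepsilon$. Hence $Z=\kappa\,\ell(X_0)\,C(X_n,\tilde X_n)$ is bounded in probability. Lemma 2 and (11) give

$$\frac{a_i^-(n,X_0)}{a_i^-(n,\tilde X_0)}\le Z,\qquad d(X_{-j},\tilde X_{-j})\le\frac{Z\,e^{-(\lambda_i-\eta)j}}{a_i^-}\quad(j\ge0). \tag{12}$$

By exchangeability, the reciprocal of the first ratio is also bounded in probability. By (3), $|\log(\varepsilon a_i^-)|\to\infty$ in probability. It follows that the indicator of $\{I\ge i\}$ takes the same value at $X_0$ and at $\tilde X_0$ with probability tending to one. It also follows from (12) that

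$$1_{\{I\ge i\}}\,\varepsilon^{-2}\sum_{j\ge0}d(X_{-j},\tilde X_{-j})^2\to0\quad\text{in probability}. \tag{13}$$

Let $\psi$ be any $\mathcal Y$-measurable variable with $|\psi|\le1$, and put $\Psi(x)=\mathbb E[\psi\mid X_0=x]$. Pinsker's inequality for Gaussian shifts gives

$$|\Psi(x)-\Psi(y)|^2\le\varepsilon^{-2}\sum_{j\ge0}|h(f^{-j}x)-h(f^{-j}y)|^2. \tag{14}$$

Regard $H=\varrho\,1_{\{I\ge i\}}\Psi$ as a function of the state at time $0$. By (13), (14) and the continuity of $\rho$, we have $\mathbb E|H(X_0)-H(\tilde X_0)|\to0$, uniformly in $\psi$. Therefore

$$\big|\mathbb E[\psi\varrho1_{\{I\ge i\}}\varphi(X_n)]\big|=\big|\mathbb E[H(\tilde X_0)\varphi(X_n)]\big|+o(1)\le C\,\|m(\varphi\mid f^l\xi)\|_{L^1}+o(1).$$

Take the supremum over $\psi$ and let $\varepsilon\to0$. Then let $l\to\infty$, using (T3) and reverse martingale convergence. ∎

### C. Retention of information across the fast leaves

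Fix $0\le i<u$. Put $k=\dim F_i$, with $k=0$ if $i=0$, and $\theta=\lambda_u/2$. We write $\mathrm{vol}$ for $k$-dimensional volume. Let $\mathcal B_n(z,s)$ be the open ball of radius $s$ about $z$ in the metric

$$d_n(y,z)=\max_{0\le j\le n}e^{\theta(n-j)}d(f^jy,f^jz).$$

Let $J_n(z)=|\det(A'_{f^{n-1}z}\cdots A'_z)|$.

**Lemma 3.** *For every $\ell_0\ge1$ there are $C,s_0>0$ with the following property. Let $\ell(z),\ell(f^nz)\le\ell_0$ and $s\le s_0$. Let $\Sigma$ be, in the chart at $z$, a $C^1$ graph $w=\gamma(v)$ of slope at most $1$ over $\{|v|\le1/(2\ell_0)\}$.*

*(a) If $i\ge1$, then $\mathrm{vol}(\Sigma\cap\mathcal B_n(z,s))\le Cs^k/J_n(z)$.*

*(b) Suppose that $C|\gamma(0)|\,a^+_{i+1}(n,z)\le s$. If $i=0$, the single point $\Sigma$ lies in $\mathcal B_n(z,s)$. If $i\ge1$, then $\Sigma\cap\mathcal B_n(z,s)$ contains a set of volume at least $s^k/(CJ_n(z))$ on which*

$$|v|\le C\big(|\gamma(0)|+e^{-(\lambda_i-3\eta)n}\big).$$

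*Proof.* We work in the charts along the orbit of $z$, where $\ell_j:=\ell(f^jz)\le\ell_0e^{\eta(n-j)}$. For small $s_0$, the orbit of a point of $\mathcal B_n(z,s)$ stays in these charts. Its coordinates $q_j$ satisfy

$$|q_j|\le\ell_0s\,e^{-(\theta-\eta)(n-j)},\qquad\sum_{j\le n}\ell_j|q_j|\le C\ell_0^2s .$$

(a) The chart maps preserve the cone $|w|\le|v|$, both for tangent vectors and for differences of points. In this cone they expand the first component by at least $e^{\lambda_i-3\eta}$. Hence $v_0\mapsto v_n$ is injective on $\Sigma\cap\mathcal B_n(z,s)$.

Its derivative is a product of matrices $A'_{f^jz}+O(\ell_j|q_j|)$. For small $s_0$, its Jacobian therefore lies between $J_n(z)/2$ and $2J_n(z)$. Its image lies in $\{|v_n|\le\ell_0s\}$. Volume on $\Sigma$ is comparable to Lebesgue measure in $v_0$, with constants depending on $\ell_0$. This proves (a).

(b) Put $r_j=se^{-\theta(n-j)}/(3\kappa)$, and let $\beta_j$ be the norm of the product of the first $j$ matrices $A''$. Then $\beta_j\le e^{-\theta(n-j)}\beta_n$ and $\beta_n\le\kappa\ell_0a^+_{i+1}(n,z)$. With $C\ge6\kappa^2\ell_0$, the hypothesis gives $2\beta_j|\gamma(0)|\le r_j$.

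We construct graphs $\gamma_j$ of slope at most $1$ over $\{|v|\le r_j\}$, starting from the restriction of $\gamma$. Each is contained in the image of the preceding one, and $w_j=\gamma_j(0)$ satisfies

$$|w_j|\le2\beta_j|w_0|\le r_j. \tag{15}$$

Suppose this has been done up to $j$. On the graph of $\gamma_j$, we have $|q|\le2r_j$ and $|R(q)|\le2\eta r_j$. If $i\ge1$, then $e^\theta+2\eta\le e^{\lambda_i-\eta}$. The contraction principle and the cone property show that the image contains a graph $\gamma_{j+1}$ as required. If $i=0$, the graphs are points and this step is void.

The image of $(0,w_j)$ lies on the new graph and differs from $(0,A''w_j)$ by at most $\ell_j|w_j|^2$. Thus

$$|w_{j+1}-A''_{f^jz}w_j|\le2\ell_jr_j|w_j| .$$

For small $s_0$ we have $\sum_j2e^{2\eta(n-j)}\ell_jr_j\le\log2$. Lemma 1, with $\lambda=\lambda_{i+1}$, now gives (15) at $j+1$.

The preimage of the last graph lies in $\mathcal B_n(z,s)$, because $2\kappa r_j<se^{-\theta(n-j)}$. For $i\ge1$, the Jacobian bound gives the stated lower bound on its volume. Comparing a point of this set with $(0,w_j)$ at time $j$ gives

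$$|v_j|\le e^{-(\lambda_i-3\eta)}(|v_{j+1}|+|w_j|).$$

Iterating, and using $|w_j|\le2e^{(\lambda_{i+1}+\eta)j}|w_0|$, yields the bound on $|v_0|$. ∎

For $i\ge1$, let $D(x,t)$ be the open ball of radius $t$ about $x$ in the intrinsic metric of $\mathcal W^i(x)$.

**Lemma 4.** *Let $i\ge1$ and $\delta>0$. There are a compact set $\mathcal K$ with $m(\mathcal K)>1-\delta$ and numbers $\ell_0,t_0$ with the following properties. On $\mathcal K$ we have $\ell\le\ell_0$, and the charts and local leaves vary continuously in the $C^1$ topology. For all Borel sets $A$, all $t\le t_0$ and all $\alpha>0$,*

$$m\{x\in\mathcal K\cap A:\ \mathrm{vol}(A\cap D(x,t))\le\alpha t^k\}\le c_k\alpha, \tag{16}$$

$$m\{x\in\mathcal K:\ \mathrm{vol}(A\cap D(x,t))\ge\alpha t^k\}\le c_k\,m(A)/\alpha. \tag{17}$$

*The constant $c_k$ depends only on $k$.*

*Proof.* Lusin's theorem gives the continuity. By (T3) and (T4), we may also arrange the following for $x\in\mathcal K$:

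- $D(x,2t_0)\subset\xi(x)$;
- the conditional density varies by a factor of at most $2$ on this ball;
- for $t\le2t_0$, the volume of $D(x,t)$ is within a factor $2$ of its Euclidean value.

Work in one atom, with conditional measure $\nu$. Choose a maximal $t$-separated subset $\{x_j\}$ of the set in (16). The $\nu$-measure of that set is at most

$$\sum_j\nu(A\cap D(x_j,t))\le c_k\alpha\sum_j\nu(D(x_j,t/2))\le c_k\alpha .$$

For (17), choose a maximal $2t$-separated subset. The corresponding bound is

$$\sum_j\nu(D(x_j,2t))\le\frac{c_k}{\alpha}\sum_j\nu(A\cap D(x_j,t))\le\frac{c_k}{\alpha}\nu(A).$$

Integrate over the atoms. ∎

Draw $X'_0$ from $\pi_0$, independently of $X_0$ given $\mathcal Y$, and put $X'_n=f^nX'_0$. The pairs $(X_0,Y)$ and $(X'_0,Y)$ have the same law. Hence $X'_0\sim m$ and, by (O), $d(X_0,X'_0)/\varepsilon$ is bounded in probability.

**Proposition 2.** *If $G$ is bounded and $\mathcal H_i$-measurable, then*

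$$\mathbb E\big[1_{\{I\le i\}}|G(X_n)-G(X'_n)|\big]\to0 .$$

*Proof.* Passing to subsequences, we may assume that $n$ is constant or tends to infinity. In the first case, $d(X_n,X'_n)\to0$ in probability. Both points have law $m$, so Lusin's theorem gives the claim.

Now let $n\to\infty$. By (3), $1_{\{I\le i\}}\varepsilon a_{i+1}^+\to0$ in probability. Choose $K_\varepsilon\to\infty$ slowly enough and put

$$t=K_\varepsilon\varepsilon+e^{-(\lambda_i-3\eta)n},$$

omitting the last term if $i=0$. Since $n^{-1}\log a^+_{i+1}\to\lambda_{i+1}$, we obtain

$$t\to0,\qquad\mathbb P(d(X_0,X'_0)>t)\to0,\qquad1_{\{I\le i\}}\,t\,a^+_{i+1}\to0\ \text{ in probability}. \tag{18}$$

If $i=0$, Lemma 3(b) and the tightness of $\ell(X_0)$ and $\ell(X_n)$ give $1_{\{I=0\}}d(X_n,X'_n)\to0$ in probability. Lusin's theorem again applies. Assume from now on that $i\ge1$.

*Choice of sets.* Fix $\delta>0$ and take $\mathcal K$ from Lemma 4. By continuity and (T2), whenever $y,z\in\mathcal K$ are close enough, the leaf through $y$ provides a graph in the chart at $z$ to which Lemma 3 applies. The constants $c,C,C_1,C_2$ below depend only on $\mathcal K$.

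Let $\delta'\in(0,\delta)$, to be fixed later. There is a set of full measure on which $G$ is constant along leaves. Choose a compact subset $\mathcal L$ of it, with $m(\mathcal L)>1-\delta'$, on which $G$ is continuous. Then choose $s\le s_0/2$ so that $G$ differs by at most $\delta$ between points of $\mathcal L$ at distance at most $s$. Define

$$A=\{z\in\mathcal K:\ f^nz\in\mathcal K\cap\mathcal L,\ \ C_1t\,a^+_{i+1}(n,z)\le s\},$$

where $C_1$ is $4\ell_0$ times the constant in Lemma 3.

By (16) and (18), outside an event of probability $(4+c_k)\delta+o(1)$, the condition $I\le i$ implies

$$X_0\in A,\quad X'_0\in\mathcal K,\quad d(X_0,X'_0)\le t,\quad\mathrm{vol}(A\cap D(X_0,t))\ge\delta t^k. \tag{19}$$

*Volume count.* Assume (19). Choose a maximal set $\{z_j\}\subset A\cap D(X_0,t)$ with mutual $d_n$-distances at least $2s$. The balls $\mathcal B_n(z_j,2s)$ cover $A\cap D(X_0,t)$. Lemma 3(a), applied to the leaf through $X_0$, gives

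$$\delta t^k\le C\sum_js^k/J_n(z_j).$$

The balls $\mathcal B_n(z_j,s)$ are disjoint. In the chart at $z_j$, the leaf through $X'_0$ has $|\gamma(0)|\le4\ell_0t$. Lemma 3(b) applies to it and gives

$$\mathrm{vol}\Big(D(X'_0,C_2t)\cap\bigcup_j\mathcal B_n(z_j,s)\Big)\ge c\,\delta t^k. \tag{20}$$

The constants $c$ and $C_2$ do not depend on $s$ or $\delta'$.

*Conclusion.* Apply (17) to the complement of $f^{-n}\mathcal L$, whose measure is less than $\delta'$. The probability that $X'_0\in\mathcal K$ and

$$\mathrm{vol}\big(D(X'_0,C_2t)\setminus f^{-n}\mathcal L\big)\ge c\,\delta t^k$$

is at most $c_kC_2^k\delta'/(c\delta)$. Fix $\delta'$ so that this is at most $\delta$.

Outside this further event, (20) provides a point $z'\in\mathcal W^i(X'_0)\cap\mathcal B_n(z_j,s)$, for some $j$, with $f^nz'\in\mathcal L$. Since $G$ is constant along leaves, almost surely

$$|G(X_n)-G(X'_n)|=|G(f^nz_j)-G(f^nz')|\le\delta .$$

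The total exceptional probability is at most $(5+c_k)\delta+o(1)$, and $\delta$ was arbitrary. ∎

### D. Proofs of Theorems 1 and 2

*Proof of (4).* Write $U\approx U'$ when $\mathbb E|U-U'|\to0$. Fix a continuous $g$, and put

$$p_j=\mathbb P(I=j\mid\mathcal Y),\qquad\hat g_j=\pi_n(g_j).$$

If $\varphi$ is bounded and $m(\varphi\mid\mathcal H_j)=0$, then

$$\mathbb E[\varrho\,1_{\{I=j\}}\varphi(X_n)\mid\mathcal Y]\approx0. \tag{21}$$

For $1\le j<u$, subtract the statements of Proposition 1 for $j$ and $j+1$, using $\mathcal H_{j+1}\subset\mathcal H_j$. For $j=u$, (21) is Proposition 1 itself. For $j=0$ we have $\varphi=0$.

Let $e_j=\mathbb E[1_{\{I=j\}}|g_j(X_n)-g_j(X'_n)|]$. Proposition 2 gives $e_j\to0$ for $j<u$, and $e_u=0$ by (D). Jensen's inequality gives

$$\mathbb E\big[1_{\{I=j\}}|g_j(X_n)-\hat g_j|\big]\le e_j. \tag{22}$$

Conditional independence and the triangle inequality then give

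$$\mathbb E\big[p_j|g_j(X_n)-\hat g_j|\big]=\mathbb E\big[1_{\{I=j\}}|g_j(X'_n)-\hat g_j|\big]\le2e_j. \tag{23}$$

Apply (21) with $\varrho=1$ and $\varphi=g-g_j$, and then (22). This yields $\pi_n(g)\approx\sum_jp_j\hat g_j$.

For $i<j$, use in turn (23), then (21) with $\varphi=g_i-g_j$, and then (22):

$$p_ip_j\hat g_i\approx p_i\,\mathbb E[1_{\{I=j\}}g_i(X_n)\mid\mathcal Y]\approx p_i\,\mathbb E[1_{\{I=j\}}g_j(X_n)\mid\mathcal Y]\approx p_ip_j\hat g_j .$$

Hence, for every $i$,

$$p_i(\pi_n(g)-\hat g_i)\approx\sum_jp_ip_j(\hat g_j-\hat g_i)\approx0 .$$

Together with (22), this proves

$$\pi_n(g)\approx g_I(X_n)=m^I_{X_n}(g). \tag{24}$$

Apply (24) to a countable dense set of continuous functions. The space of probability measures on $M$ is weakly compact, and $W_2$ metrizes its topology. This proves (4).

*Proof of (5).* The ratio $a_i^-(n,fx)/a_i^-(n,x)$ is bounded above and below, uniformly in $n$ and $x$. By (3), the sets $S=f^n\{I=j\}\subset M$ therefore satisfy $m(S\triangle fS)\to0$.

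It follows that $\int_S(\psi\circ f-\psi)\,dm\to0$ for bounded $\psi$. By ergodicity, such coboundaries are dense among the mean-zero functions in $L^2(m)$. Thus $\int_S\varphi\,dm-m(S)m(\varphi)\to0$ for every bounded $\varphi$.

Taking $\varphi=|g-g_j|^2$ and using (24), we find

$$V(n)=\sum_j\mathbb P(I=j)\,\|g-g_j\|_{L^2(m)}^2+o(1).$$

Since $\|g-g_j\|^2_{L^2(m)}=V_1+\dots+V_j$, this is (5).

*The wrong prior.* Take $\varrho=\rho(X_{-N})$. Bayes's formula gives

$$\pi_n^\mu(g)-\pi_n(g)=\frac{\mathbb E[\varrho\,(g(X_n)-\pi_n(g))\mid\mathcal Y]}{\mathbb E[\varrho\mid\mathcal Y]} .$$

The denominator is at least $\min\rho>0$. In the numerator, (21) lets us replace $g(X_n)$ by $g_I(X_n)$, and (24) shows that the result tends to zero in $L^1$. So (24), and with it (4) and (5), holds for $\pi_n^\mu$. ∎

*Proof of Theorem 2.* By Oseledets's theorem, $n^{-1}\log a_i^\pm\to\lambda_i$ almost surely. Also $|\log a_i^\pm|\le Cn$. Under the hypothesis of (a), both $\varepsilon a_i^\pm$ therefore tend to infinity in probability if $\lambda_i\tau>1$, and to zero if $\lambda_i\tau<1$. So (3) holds, and (5) gives (a).

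Under (C), block $i$ is scalar, and (T1) gives

$$1\le a_i^+/a_i^-\le\kappa^2\ell(X_0)\ell(X_n).$$

This ratio is bounded in probability, so $\log a_i^-$ obeys the same central limit theorem as $\log a_i^+$. Because $\Phi$ is continuous, the distribution functions converge uniformly. Along any sequence with $n\to\infty$, this gives (3) and

$$\mathbb P(\varepsilon a_i^-\ge1)=\Phi\Big(\frac{\lambda_in-L}{\sigma_i\sqrt n}\Big)+o(1).$$

For bounded $n$, (3) is immediate and both sides tend to zero. By a subsequence argument, (5) applies to every choice of lead times, which proves (6). ∎

### E. Proof of Theorem 3

Write $a_n(x)=a_1^+(n,x)$. We use the following classical properties of mixing hyperbolic attractors [23, 24].

- The SRB measure is Bernoulli, and the Hölder function $\log a_1$ satisfies the central limit theorem. Its asymptotic variance vanishes only if all periodic orbits have the same unstable exponent.
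- The function $\Lambda(q)$ is the pressure of $(q-1)\log a_1$. It is analytic, with $\Lambda(0)=0$ and $\Lambda'(0)=\lambda_1$. It is strictly convex when the variance is positive.
- On an unstable arc whose $n$-th image has length at most $1$, the function $a_n$ varies by a bounded factor.
- Finitely many boxes of unstable arcs cover the attractor. The lengths of these arcs and the conditional densities on them are bounded above and away from zero.

The first property and (2) prove (a).

*Upper bound in (7).* For $x,y$ in the attractor,

$$d(f^nx,f^ny)\le Ca_n(x)\,d(x,y). \tag{25}$$

It suffices to check this for nearby points, since $a_n$ is bounded below. Join $x$ to $y$ by an unstable arc followed by a stable path, both of length at most $Cd(x,y)$. The stable path contracts. If the $n$-th image of the arc has length at most $1$, bounded distortion gives (25). Otherwise, apply bounded distortion to the initial subarc whose image has length $1$. This gives $a_n(x)d(x,y)\ge c$, and (25) follows because $M$ is bounded.

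Now use the forecast $f^n\hat X$. By (2) and (25), its squared error is at most

$$C\min(1,\varepsilon a_n(X_0))^2\big(1+|(\zeta_0,\dots,\zeta_{-r})|^2\big).$$

The noise is independent of $X_0$, and the optimal forecast does at least as well.

*Lower bound in (7).* Fix a small $\delta_0>0$. Cut each arc of each box into subarcs $\Sigma$ with

$$\delta_0\le\int_\Sigma\max(1/\varepsilon,a_n)\,ds\le2\delta_0 .$$

Each $\Sigma$ has length at most $2\delta_0\varepsilon$, and $a_n$ is comparable to a constant on it. Its $n$-th image is a short arc, of length comparable to $\min(1,\varepsilon a_n)$.

By (14) and backward contraction, the observation laws of any $x,y\in\Sigma$ are within $1/2$ in total variation if $\delta_0$ is small. Let $\mathcal E(x)$ be the mean-square error of the optimal forecast given $X_0=x$. Integrate the inequality $|a-c|^2+|b-c|^2\ge|a-b|^2/2$ against the common part of the two observation laws. This gives

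$$\mathcal E(x)+\mathcal E(y)\ge\tfrac14|f^nx-f^ny|^2 .$$

Averaging over $x,y\in\Sigma$ yields

$$\int_\Sigma\mathcal E\,ds\ge c\int_\Sigma\min(1,\varepsilon a_n)^2\,ds .$$

Sum over the subarcs and integrate over the finitely many boxes.

*Proof of (8).* By the Gärtner–Ellis theorem, $n^{-1}\log a_n$ satisfies a large deviation principle whose rate is the Legendre transform $\Lambda^*$. By (7) and Varadhan's lemma,

$$\frac{\log V(n)}L\to\sup_\alpha\big[\min(0,2(\tau\alpha-1))-\tau\Lambda^*(\alpha)\big]=\sup_\alpha\min_{0\le q\le2}\big[q(\tau\alpha-1)-\tau\Lambda^*(\alpha)\big].$$

The last bracket is concave in $\alpha$ and affine in $q$. The minimax theorem gives (8). ∎

### F. Simple examples

*One Gaussian step with partial observations.* On $\mathbb T^2$, let $f_0(x_1,x_2)=(2x_1+x_2,\,x_1+x_2)$. Observe only the first coordinate, through $h=(\cos2\pi x_1,\sin2\pi x_1)$. Two consecutive noise-free observations give $x_1$ and $x_1-x_2$, so $\Gamma$ is an embedding with $r=1$. This persists under small perturbations. Theorem 3 applies to every $C^2$-small perturbation of $f_0$ that has two periodic orbits with different unstable exponents.

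*Two steps.* Take the product of two such maps, with exponents $\lambda_1>\lambda_2$, and observe one coordinate of each. The leaves $\mathcal W^1$ are the unstable leaves of the first factor, so $\mathcal H_1$ is generated by the second factor. For $g(x,y)=g'(x)+g''(y)$, formula (6) has two Gaussian steps, of heights $\mathrm{Var}\,g'$ and $\mathrm{Var}\,g''$.

*Many exponents and one step.* Let $f$ be a hyperbolic toral automorphism with irreducible characteristic polynomial, let $m$ be Lebesgue measure, and assume (O). The Fourier coefficients of an $\mathcal H_1$-measurable function are supported on integer vectors orthogonal to $F_1$. These span a proper rational subspace invariant under the transpose of $f$, which must be zero by irreducibility. Thus $\mathcal H_1$ is trivial. Every variable loses its skill at $L/\lambda_1$, however small the other positive exponents are.
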